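# Sharp complexity bounds for linesearch algorithms for smooth equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linesearch algorithms of Quoc, Muu and Nguyen for equilibrium problems leave two choices open at each iteration: a relaxation factor $\gamma_k\in(0,2)$ and a feasible quasi-nonexpansive mapping $P_k$. We determine how much can be gained by these choices. We assume a bifunction with Lipschitz partial gradient, a dual solution, a feasible set with nonempty interior, and Euclidean regularization with a fixed, sufficiently small parameter. Subject to $\gamma_k\le 2-\eta$, where $0\le\eta\le1$, the best worst-case iteration count of the second linesearch algorithm is of order $\varepsilon^{-3}+\eta\varepsilon^{-4}$. For strongly monotone problems it is of order $\varepsilon^{-1}+\eta\varepsilon^{-2}$. For the first linesearch algorithm, no choice improves on $\varepsilon^{-4}$ and $\varepsilon^{-2}$. The lower bounds hold for affine problems in dimensions three and four, even when the choices use the solution. An explicit reflection rule attains the bounds for the second algorithm. We also prove a local $k^{-1/2}$ lower bound, for arbitrary linesearches and fixed $\eta>0$, on every smooth strongly monotone polyhedral problem whose solution is nondegenerate, is not a vertex and has a nonzero multiplier.

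*Keywords:* Equilibrium problem; Linesearch; Quasi-nonexpansive mapping; Lower bound; Iteration complexity

*Mathematics Subject Classifications:* 65K15; 90C33; 90C60

## 1. Introduction and the problem statement

Let $K\subseteq\mathbb R^n$ be closed, convex and nonempty, and let $f:K\times\mathbb R^n\to\mathbb R$ be convex in its second argument with $f(x,x)=0$. We study the equilibrium problem [1]

$$\text{find } x^*\in K \text{ such that } f(x^*,y)\ge0\quad\forall y\in K. \tag{PEP}$$

A point $x^*\in K$ is a *dual solution* if $f(y,x^*)\le 0$ for all $y\in K$. The bifunction is *strongly monotone* with modulus $\tau>0$ if $f(x,y)+f(y,x)\le-\tau\|x-y\|^2$ on $K\times K$. For $\rho>0$ put

$$y(x):=\arg\min_{y\in K}\{\rho f(x,y)+\tfrac12\|y-x\|^2\},\qquad r(x):=\|x-y(x)\|.$$

The residual $r$ vanishes exactly at the solutions of (PEP).

Quoc, Muu and Nguyen [9] proposed an extragradient method, Algorithm 1, and two linesearch methods, Algorithms 2 and 2a. The linesearch methods construct a hyperplane that separates the iterate from the dual solutions. They project onto it with a relaxation factor $\gamma_k$ and then return to $K$ by an arbitrary mapping $P_k\in\mathcal F(K)$. Here $\mathcal F(K)$ is Konnov's class [6] of mappings $P:\mathbb R^n\to K$ such that

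$$\|P(w)-u\|\le\|w-u\|\quad\forall w\in\mathbb R^n,\ u\in K.\tag{1.1}$$

Convergence is proved in [9] under the condition

$$\liminf_{k\to\infty}\gamma_k(2-\gamma_k)>0.\tag{1.2}$$

For variational inequalities, methods of this type are due to Konnov [6] and to Iusem and Svaiter [5]. Solodov and Svaiter [11] argued, geometrically and numerically, that it is better to project onto the intersection of $K$ with the separating halfspace. That projection is in general not a member of $\mathcal F(K)$. Upper bounds of order $k^{-1/2}$ are known for double projection methods under an error bound [4]. Rates for recent parameter-free extragradient methods can be found in [10]. We know of no earlier lower bound that covers all choices of $\gamma_k$ and $P_k$.

These choices can matter, because $\mathcal F(K)$ contains mappings built from reflections. Reflections go back to Motzkin and Schoenberg [8]. For two subspaces, Fält and Giselsson [3] showed that relaxing both projections by factors close to $2$ improves the dependence on the angle quadratically. Section 4 carries this idea over to moving hyperplanes and general convex sets.

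Our main results are the exact worst-case orders in the following table. They hold under assumptions (A1)–(A4) of Section 2: smoothness, a dual solution, a small fixed $\rho$, and an interior ball.

| Method | To reach $r(x^k)\le\varepsilon$ | To reach distance $\varepsilon$, $f$ strongly monotone |
|---|---|---|
| Algorithm 2, best $\gamma_k$ and $P_k$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ |
| Algorithm 2a, best $\gamma_k\le2-\eta$ and $P_k$ | $\varepsilon^{-3}+\eta\varepsilon^{-4}$ | $\varepsilon^{-1}+\eta\varepsilon^{-2}$ |
| Algorithm 2a, best $\gamma_k$ and $P_k$ | $\varepsilon^{-3}$ | $\varepsilon^{-1}$ |

Thus, while $\gamma_k$ stays away from $2$, no mapping $P_k$ gives a better order than the Euclidean projection $\Pi_K$. Letting $\gamma_k$ approach $2$ gains exactly one power of $\varepsilon$ for Algorithm 2a and nothing for Algorithm 2. These are limits of the linesearch scheme, not of the problem class: on the same problems Algorithm 1 needs only $O(\varepsilon^{-2})$ and $O(\log(1/\varepsilon))$ iterations.

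Section 2 recalls the algorithms and collects some estimates. Section 3 proves the lower bounds, and Section 4 gives the reflection rule that attains them. Section 5 treats arbitrary linesearches on polyhedra. The last section shows that the gain can disappear without smoothness or without an interior point.

## 2. The linesearch algorithms

Write $\nabla_2f$ for the gradient in the second argument and $B(x,R)$ for a closed ball. We use the following assumptions.

**(A1)** Each $f(x,\cdot)$ is differentiable, and on $K\times K$
$$\|\nabla_2f(x,y)-\nabla_2f(x',y')\|\le L(\|x-x'\|+\|y-y'\|).$$

**(A2)** There is a dual solution $x^*$, and $\|x^0-x^*\|\le D$.

**(A3)** $\rho L\le1/4$.

**(A4)** $K\cap B(x^*,D)$ contains a ball of radius $\chi D$, where $0<\chi\le1$.

Replacing $(f,\rho)$ by $(\rho f,1)$ changes neither the residual nor the iterates. We therefore take $\rho=1$ from now on.

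Fix $\alpha,\theta\in(0,1)$. Given $x^k\in K$, both algorithms compute $y^k=y(x^k)$ and $r_k=r(x^k)$, and stop if $r_k=0$. Otherwise they set

$$z^k=(1-\theta_k)x^k+\theta_ky^k,\quad s_k=\frac{\gamma_kd_k}{\|g^k\|^2},\quad w^k=x^k-s_kg^k,\quad x^{k+1}=P_k(w^k),\tag{2.1}$$

where $\theta_k$, $g^k$ and $d_k$ are chosen as follows.

**Algorithm 2.** Let $\theta_k$ be the first of $\theta,\theta^2,\dots$ for which $f(z^k,y^k)\le-\alpha r_k^2/2$. Take
$$g^k=\nabla_2f(z^k,z^k),\qquad d_k=-\frac{\theta_k}{1-\theta_k}f(z^k,y^k).$$

**Algorithm 2a.** Let $\theta_k$ be the first of $1,\theta,\theta^2,\dots$ for which $f(z^k,x^k)-f(z^k,y^k)\ge\alpha r_k^2/2$. Take
$$g^k=\nabla_2f(z^k,x^k),\qquad d_k=f(z^k,x^k).$$

In both cases $0<d_k\le\langle g^k,x^k-x^*\rangle$; see the proofs of [9, Lemmas 4.3 and 4.6]. With $\delta_k:=d_k/\|g^k\|$, this gives $\delta_k\le\|x^k-x^*\|$ and

$$\|x^{k+1}-x^*\|^2\le\|w^k-x^*\|^2\le\|x^k-x^*\|^2-\gamma_k(2-\gamma_k)\delta_k^2.\tag{2.2}$$

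We also need the regularized gap function [7]

$$\Gamma(x):=\max_{u\in K}\{-f(x,u)-\tfrac12\|u-x\|^2\}\ge0.$$

**Lemma 2.1** *Assume (A1)–(A3). For $x\in K$ put $y=y(x)$, $r=r(x)$, and*
$$p:=\nabla_2f(x,y)+y-x,\qquad h:=\langle p,x-y\rangle.$$
*Then:*

*(i) $\langle p,u-y\rangle\ge0$ for all $u\in K$, so $h\ge0$. Moreover, $\|\nabla_2f(y,x)-p\|\le\frac32r$.*

*(ii) $\Gamma(x)\le h+\frac34r^2\le f(y,x)\le h+\frac32r^2$.*

*(iii) If $x'\in K$ and $\|x'-x\|\le r$, then $\Gamma(x')\ge\Gamma(x)+\langle p,x'-x\rangle-4r\|x'-x\|$.*

*(iv) $r\le2\|x-x^*\|$. If $f$ is strongly monotone with modulus $\tau$, then $\|x-x^*\|\le(1+2/\tau)r$.*

*Proof* Part (i) follows from the optimality condition for $y$ and from (A1).

For (ii), note that $\langle\nabla_2f(x,y),x-y\rangle=h+r^2$. By convexity,

$$-f(x,y)\le\langle\nabla_2f(x,x),x-y\rangle,\qquad \langle\nabla_2f(y,y),x-y\rangle\le f(y,x)\le\langle\nabla_2f(y,x),x-y\rangle.$$

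The three gradients here differ from $\nabla_2f(x,y)$ by at most $r/4$, $r/4$ and $r/2$. Since $\Gamma(x)=-f(x,y)-r^2/2$, we obtain (ii).

For (iii), put $\Delta=x'-x$. The function $f(x,\cdot)-f(x',\cdot)$ is $\|\Delta\|/4$-Lipschitz on $K$, and $\|y-x'\|\le2r$. Hence

$$f(x,y)-f(x',y)\ge f(x,x')-\tfrac12r\|\Delta\|\ge\langle p,\Delta\rangle-\tfrac74r\|\Delta\|,$$

where the last step uses $\|\nabla_2f(x,x)-p\|\le\frac54r$. Also $\frac12\|y-x'\|^2\le\frac12r^2+\frac32r\|\Delta\|$. Taking $u=y$ in the definition of $\Gamma(x')$ proves (iii).

For (iv), let $\xi=p-\nabla_2f(y,y)$, so that $\|\xi-(y-x)\|\le r/4$. By (i) and convexity,

$$\langle\xi,x^*-y\rangle\ge-f(y,x^*)\ge0.\tag{2.3}$$

Therefore $\frac54r\|x-x^*\|\ge\langle\xi,x^*-x\rangle\ge\langle\xi,y-x\rangle\ge\frac34r^2$, which gives the first claim. In particular, $x^*$ solves (PEP). Under strong monotonicity we then have $-f(y,x^*)\ge\tau\|y-x^*\|^2$. Now (2.3) gives $\|y-x^*\|\le5r/(4\tau)$, and the second claim follows. ■

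By (ii), Algorithm 2a always accepts $\theta_k=1$. The standard argument now yields the following bounds.

**Proposition 2.2** *Assume (A1)–(A3), fix $\eta\in(0,1]$, and let $\gamma_k\in[\eta,2-\eta]$. For any $P_k\in\mathcal F(K)$, Algorithms 2 and 2a reach $r_k\le\varepsilon$ within $O(\varepsilon^{-4})$ iterations. If $f$ is strongly monotone, they reach $\|x^k-x^*\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations.*

*Proof* For $z=x^k+t(y^k-x^k)$ with $0<t<1$,

$$f(z,y^k)\le\langle\nabla_2f(z,y^k),y^k-z\rangle\le-\tfrac34(1-t)r_k^2.$$

Thus the test of Algorithm 2 holds when $t\le1/3$. It follows that $\theta_k\ge\theta/3$ and $d_k\ge\theta r_k^2/4$. The last bound also holds for Algorithm 2a, by Lemma 2.1(ii).

By (2.2) and Lemma 2.1(iv), the points $x^k,y^k,z^k$ lie in $B(x^*,3D)$. Hence

$$\|g^k\|\le M:=\|\nabla_2f(x^*,x^*)\|+2D.\tag{2.4}$$

If $\|x^i-x^*\|\le R$, then by (2.2) at most $16M^2R^2/(\eta\theta^2\varepsilon^4)$ indices $k\ge i$ have $r_k>\varepsilon$. This proves the first claim.

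Under strong monotonicity, apply this count with $\varepsilon=R/(2+4/\tau)$. By Lemma 2.1(iv), the distance falls to $R/2$ within $O(R^{-2})$ iterations. Summing over $R=D,D/2,\dots$ proves the second claim. ■

The bound (2.4) holds for all $\gamma_k\in(0,2)$.

*Remark 2.1* Under (A1)–(A3), the Lipschitz-type condition of [9] holds with $c_1=c_2=1/8$. Inequality (3.5) of [9] then states that Algorithm 1 satisfies
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tfrac34r_k^2.$$
Together with Lemma 2.1(iv), this gives the two bounds for Algorithm 1 quoted in the introduction.

## 3. Lower bounds for all relaxation factors and feasible mappings

Write $x=(t,v)$ with $t\in\mathbb R^m$ and $v=(a,b)\in\mathbb R^2$. Let

$$K=\{(t,a,b):0\le b\le a\},\qquad F(t,a,b)=\Big(At,\ \frac a4,\ \frac b4+1\Big),\qquad f(x,y)=\langle F(x),y-x\rangle.$$

We use two choices of $A$ and $x^0$.

**(E1)** $m=1$, $A=1/32$ and $x^0=(1,0,0)$.

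**(E2)** $m=2$, $A=\omega J$ and $x^0=(1,0,0,0)$, where $J$ is the rotation by a right angle and $0<\omega\le1/4$.

Both problems are monotone and satisfy (A1)–(A3) with $x^*=0$, $D=1$ and $M=3$. The ball of radius $1/5$ centered at $t=0$, $v=(1/2,1/5)$ gives (A4) with $\chi=1/5$. Problem (E1) is strongly monotone with $\tau=1/32$; it is the optimality condition of a strongly convex quadratic program. Both problems belong to the affine test class of [9, Section 6].

For this $f$, both algorithms have
$$g^k=F(z^k),\qquad d_k=\langle F(z^k),x^k-z^k\rangle.$$
A *run* will mean any sequence (2.1) with these $g^k$ and $d_k$, and with arbitrary $\theta_k\in(0,1]$, $\gamma_k\in(0,2)$ and $P_k\in\mathcal F(K)$. The choices may depend on the problem, its solution and the target accuracy.

In every run, $d_k\ge\frac34\theta_kr_k^2$ and $\langle g^k,x^k\rangle=d_k+\langle F(z^k),z^k\rangle\ge d_k$. So (2.2) holds, and $\|x^k\|\le1$.

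For $\eta\in[0,1]$, we call a run *$\eta$-damped* if

$$(2-\gamma_k)+(1-\theta_k)\ge\eta\quad\forall k.$$

Every run is $0$-damped. A run with $\gamma_k\le2-\eta$ is $\eta$-damped. Every run of Algorithm 2 is $(1-\theta)$-damped, whatever the factors $\gamma_k$ are.

**Lemma 3.1** *Put $e_k=\|At^k\|^2$. In an $\eta$-damped run, $s_k\le3$ and*

$$t^{k+1}=t^k-s_kA(I-\theta_kA)t^k,\tag{3.1}$$

$$\|v^{k+1}\|^2\le(1-s_k/8)\|v^k\|^2+2s_ke_k,\tag{3.2}$$

$$\|v^{k+1}\|^2+\frac\eta2s_k^2+\frac1{64}s_k^3\le\|v^k\|^2+4s_ke_k.\tag{3.3}$$

*Proof* We omit the index $k$, except in $\theta_k$, and denote components by the subscripts $t$ and $v$. Since $0\le b\le a\le1$,

$$y=\Pi_K(x-F(x))=\big((I-A)t,\ \tfrac34a,\ 0\big),\qquad z=\big((I-\theta_kA)t,\ (1-\theta_k/4)a,\ (1-\theta_k)b\big).$$

Apply (1.1) with $u=(t',0)$. This gives

$$\|t^{k+1}-t'\|^2+\|v^{k+1}\|^2\le\|w_t-t'\|^2+\|w_v\|^2\quad\forall t'\in\mathbb R^m.$$

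The difference of the two sides is affine in $t'$ and has one sign, so it is constant. Hence $t^{k+1}=w_t$, which is (3.1), and $\|v^{k+1}\|\le\|w_v\|$.

Since $A$ is monotone,
$$\langle g_t,t-z_t\rangle=\theta_ke-\theta_k^2\langle A^2t,At\rangle\le e.$$
The last two coordinates contribute at most $a^2/16$ and $b$ to $d$. Therefore

$$d\le e+a^2/16+b.\tag{3.4}$$

As $\|g\|\ge1$ and $e\le1/16$, we obtain $s\le2d\le3$.

Next,
$$\langle g_v,v\rangle=d-\langle g_t,t-z_t\rangle+\langle g_v,z_v\rangle\ge d-e+\tfrac9{64}a^2+(1-\theta_k)b.$$
Expand $\|w_v\|^2=\|v-sg_v\|^2$ and use $s\|g_v\|^2\le\gamma d$. We find

$$\|v^{k+1}\|^2\le\|v\|^2-s\Big[(2-\gamma)d+2(1-\theta_k)b+\tfrac9{32}a^2-2e\Big].\tag{3.5}$$

Since $a^2\ge\|v\|^2/2$, this implies (3.2).

By (3.4),
$$2(1-\theta_k)b\ge(1-\theta_k)d-e-a^2/16,\qquad d^2\le\big(e+\tfrac{17}{16}a\big)^2\le e+3a^2.$$
The bracket in (3.5) is therefore at least
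$$\eta d+\tfrac7{32}a^2-3e\ \ge\ \eta d+\tfrac1{16}d^2-4e.$$
Using $d\ge s/2$ proves (3.3). ■

**Lemma 3.2** *In an $\eta$-damped run, let $j<N$ and $S=\sum_{k=j}^{N-1}s_k>0$. If $E>0$ satisfies*
$$\|v^j\|^2+4\sum_{k=j}^{N-1}s_ke_k\le E^2S,$$
*then*
$$N-j\ge\max\Big\{\frac S{8E},\ \frac{\eta S}{2E^2}\Big\}.$$

*Proof* Sum (3.3) over $j\le k<N$. Then use $\sum s_k^2\ge S^2/(N-j)$ and $\sum s_k^3\ge S^3/(N-j)^2$. ■

The lower bounds below apply to the whole segment $[x^N,y^N]$. Returning $y^N$ or $z^N$ in place of $x^N$ therefore does not help.

**Theorem 3.3** *Let $0<\varepsilon\le1/8$, and consider any $\eta$-damped run.*

*(a) For (E1), if some $u\in[x^N,y^N]$ satisfies $\|u-x^*\|\le\varepsilon$, then*
$$N\ge\max\{\varepsilon^{-1},\ \eta\varepsilon^{-2}\}.$$

*(b) For (E2) with $\omega=2\varepsilon$, if some $u\in[x^N,y^N]$ satisfies $r(u)\le\varepsilon$, then*
$$N\ge\tfrac1{256}\max\{\varepsilon^{-3},\ \eta\varepsilon^{-4}\}.$$

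*Proof* (a) By (3.1), the numbers $t^k$ are positive and

$$\tfrac{29}{32}t^k\le(1-s_k/32)t^k\le t^{k+1}\le t^k.\tag{3.6}$$

We claim that $\|v^k\|\le t^k$ for all $k$. This holds for $k=0$. If it holds for $k$, then (3.2) and (3.6) give

$$\|v^{k+1}\|^2\le\Big(1-\frac{s_k}8+\frac{s_k}{512}\Big)(t^k)^2\le\Big(1-\frac{s_k}{16}\Big)(t^k)^2\le(t^{k+1})^2.$$

Since $u_t\ge\frac{31}{32}t^N$, the hypothesis implies $t^N\le\frac32\varepsilon$. Let $j$ be the first index with $t^j\le4\varepsilon$. By (3.6), $t^j\ge3\varepsilon$. Thus $j<N$ and

$$\frac12\ge\frac{t^N}{t^j}\ge\prod_{k=j}^{N-1}\Big(1-\frac{s_k}{32}\Big)\ge1-\frac S{32}.$$

Hence $S\ge16$, and
$$\|v^j\|^2+4\sum_{k=j}^{N-1}s_ke_k\le16\varepsilon^2+\frac{\varepsilon^2S}{16}\le4\varepsilon^2S.$$
Lemma 3.2 with $E=2\varepsilon$ proves (a).

(b) The $t$-component of $u-y(u)$ is $\omega Ju_t$. Moreover, $u_t=(I-\lambda\omega J)t^N$ for some $\lambda\in[0,1]$. Hence $r(u)\ge\omega\|u_t\|\ge\omega\|t^N\|$, and so $\|t^N\|\le1/2$.

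By (3.1),
$$t^{k+1}=(1-s_k\theta_k\omega^2)t^k-s_k\omega Jt^k.$$
The two terms are orthogonal, so $\|t^{k+1}\|\ge(1-s_k\omega^2)\|t^k\|$. Consequently

$$S=\sum_{k<N}s_k\ge\frac1{2\omega^2}.\tag{3.7}$$

Since $v^0=0$ and $e_k\le\omega^2$, Lemma 3.2 applies with $j=0$ and $E=2\omega$. It gives
$$N\ge\max\Big\{\frac1{32\omega^3},\ \frac\eta{16\omega^4}\Big\},$$
which is (b). ■

*Remark 3.1* In (a), damping is used only for $k\ge j$, and (3.6) shows that $j\to\infty$ as $\varepsilon\to0$. Hence every run on (E1) that satisfies (1.2) has $\liminf_k\sqrt k\,\|x^k-x^*\|>0$.

## 4. A reflection algorithm

We now give a choice of $\gamma_k$ and $P_k$ for Algorithm 2a that attains these bounds. By Lemma 2.1(i), the subproblem for $y^k$ supplies at no cost the set

$$T_k:=\{u:\langle p^k,u-y^k\rangle\ge0\}\supseteq K,\qquad p^k:=\nabla_2f(x^k,y^k)+y^k-x^k.$$

This is the halfspace used in the subgradient extragradient method [2].

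Progress in (2.2) is slow when the separating hyperplane passes very close to $x^k$. In that case we nearly reflect in this hyperplane and then reflect in the boundary of $T_k$. This *increases* the gap $\Gamma$ without increasing the distance to $x^*$. Once the gap is large, an ordinary step makes large progress.

**Algorithm R**

*Data* $x^0\in K$, $\eta\in[0,1]$ and $\kappa:=\chi^2/224$. Set $k:=0$.

*Step 1* Compute $y^k$ and $r_k$, and stop if $r_k=0$. Otherwise compute $g^k=\nabla_2f(y^k,x^k)$, $d_k=f(y^k,x^k)$ and $\delta_k=d_k/\|g^k\|$.

*Step 2* If $\delta_k<\kappa r_k$ and $2\eta d_k\le r_k^2$, choose a *reflection step*:
$$\gamma_k=2-\frac{r_k^2}{2d_k},\qquad P_k=\Pi_K\circ(2\Pi_{T_k}-I).$$
Otherwise choose a *projection step*: $\gamma_k=1$ and $P_k=\Pi_K$.

*Step 3* Set $x^{k+1}=P_k(x^k-\gamma_kd_kg^k/\|g^k\|^2)$, increase $k$ by one, and return to Step 1.

Each $P_k$ is nonexpansive, maps into $K$ and fixes $K$ pointwise. Hence $P_k\in\mathcal F(K)$. Under (A1)–(A3) we have $d_k\ge\frac34r_k^2$, so $1\le\gamma_k<2$ and $\gamma_k\le2-\eta$. Thus Algorithm R is an instance of Algorithm 2a. Each iteration solves one subproblem and makes one projection onto $K$.

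**Lemma 4.1** *Under (A1)–(A4), every reflection step satisfies*
$$\Gamma(x^{k+1})\ge\Gamma(x^k)+\kappa r_k^2.$$

*Proof* We omit $k$ and use the notation of Lemma 2.1. From $\delta<\kappa r$ and $d\ge\frac34r^2$ we get $r<\frac43\kappa\|g\|$. Hence $\|g-p\|\le\frac32r\le2\kappa\|g\|$, and so $\|p\|\ge\frac23\|g\|$. Put $\nu=p/\|p\|$ and $\ell=r^2/\|p\|$. Then

$$\ell\le2\kappa r,\qquad\langle\nu,x-y\rangle=\frac h{\|p\|}\le\tfrac32\delta\le2\kappa r.\tag{4.1}$$

Since $\gamma d-2h=2(d-h)-r^2/2$, Lemma 2.1(ii) gives

$$r^2\le\gamma d-2h\le\tfrac52r^2.\tag{4.2}$$

We first compute the reflected point. As $\gamma d\|g-p\|/\|g\|\le3\kappa r^2$,

$$\langle p,w-y\rangle=h-\gamma d\,\frac{\langle p,g\rangle}{\|g\|^2}\le h-\gamma d+3\kappa r^2<0.$$

Thus $w\notin T_k$. Let $\tilde g=2\langle\nu,g\rangle\nu-g$. Then $\|\tilde g\|=\|g\|$, $\|\tilde g-p\|=\|g-p\|$, and

$$(2\Pi_{T_k}-I)w=x+\gamma d\,\frac{\tilde g}{\|\tilde g\|^2}-2h\frac p{\|p\|^2}=x+\lambda\nu+e,$$

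where
$$\lambda=\frac{\gamma d-2h}{\|p\|},\qquad e=\gamma d\Big(\frac{\tilde g}{\|\tilde g\|^2}-\frac p{\|p\|^2}\Big).$$

By (4.2), $\ell\le\lambda\le\frac52\ell$. Expanding the squared norm of $e$ gives
$$\|e\|=\frac{\gamma d\,\|g-p\|}{\|g\|\,\|p\|}\le3\kappa\ell.$$
Since $\Pi_K$ is nonexpansive and $x\in K$,

$$\|x^{k+1}-x\|\le\lambda+\|e\|\le3\ell\le6\kappa r.\tag{4.3}$$

We next show that projecting onto $K$ preserves a fixed part of the displacement along $\nu$. Let $c$ be the center of the ball in (A4), and put $u_0=c+\chi D\nu\in K$. Since $c-\chi D\nu\in K\subseteq T_k$, we have $\langle\nu,u_0-y\rangle\ge2\chi D$. By (4.1), $r\le2D$ and $x\in B(x^*,D)$,

$$\langle\nu,u_0-x\rangle\ge\chi D,\qquad\|u_0-x\|\le2D.$$

The point $\hat x=\Pi_K(x+\lambda\nu)$ maximizes $\langle\nu,u-x\rangle-\|u-x\|^2/(2\lambda)$ over $u\in K$. Compare it with
$$u=x+\frac{\lambda\chi}{4D}(u_0-x),$$
which lies in $K$ because $\lambda\le r\le2D$. We obtain

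$$\langle\nu,\hat x-x\rangle\ge\frac{\lambda\chi^2}4-\frac{\lambda\chi^2}8=28\kappa\lambda\ge28\kappa\ell.$$

As $\|x^{k+1}-\hat x\|\le\|e\|\le3\kappa\ell$, it follows that $\langle p,x^{k+1}-x\rangle\ge25\kappa r^2$. Lemma 2.1(iii) and (4.3) now give
$$\Gamma(x^{k+1})-\Gamma(x)\ge25\kappa r^2-24\kappa r^2=\kappa r^2.\qquad■$$

**Theorem 4.2** *Assume (A1)–(A4).*

*(a) For $0<\varepsilon\le D$, Algorithm R reaches $r_k\le\varepsilon$ within*
$$\frac{4MD^2}{\kappa^2\varepsilon^3}+\frac{4\eta M^2D^2}{\kappa\varepsilon^4}$$
*iterations.*

*(b) If $f$ is strongly monotone with modulus $\tau$, it reaches $\|x^k-x^*\|\le\varepsilon$ within $C(\varepsilon^{-1}+\eta\varepsilon^{-2})$ iterations, where $C$ depends only on $M$, $\chi$ and $\tau$.*

*Proof* Suppose that $\|x^i-x^*\|\le R$ and that $r_k>\varepsilon$ for $i\le k<i+N$. Divide these indices into blocks by cutting after each projection step.

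Consider a block with last index $j$. All its earlier steps are reflection steps. By Lemma 4.1 and $0\le\Gamma$, their squared residuals sum to at most $\Gamma(x^j)/\kappa$. Lemma 2.1(ii) gives $\Gamma(x^j)\le d_j$ and $r_j^2\le\frac43d_j$. Since $d_j\le M\delta_j$, the block has length at most

$$\frac{2M\delta_j}{\kappa\varepsilon^2}.$$

If step $j$ is a projection step, then $\delta_j>\kappa\varepsilon$ or $2\eta M\delta_j>\varepsilon^2$. In either case

$$\delta_j\le\delta_j^2\Big(\frac1{\kappa\varepsilon}+\frac{2\eta M}{\varepsilon^2}\Big).$$

By (2.2), the sum of $\delta_j^2$ over these projection steps is at most $R^2$. Only the last block can end in a reflection step, and for that block we use $\delta_j\le R$. Therefore

$$N\le\frac{2M}{\kappa\varepsilon^2}\Big(\frac{R^2}{\kappa\varepsilon}+\frac{2\eta MR^2}{\varepsilon^2}+R\Big).\tag{4.4}$$

Taking $i=0$ and $R=D$ proves (a).

For (b), Lemma 2.1(iv) gives $r_k>R/(2+4/\tau)$ as long as $\|x^k-x^*\|>R/2$. By (4.4), the distance falls from at most $R$ to at most $R/2$ within $O(R^{-1}+\eta R^{-2})$ iterations. Summing over the values $R=2^{-l}D>\varepsilon$ proves (b). ■

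Part (a) requires no monotonicity, and the dimension does not appear in the bounds. Proposition 2.2 and Theorems 3.3 and 4.2 together prove every entry of the table in Section 1.

## 5. Arbitrary linesearches on polyhedral sets

We now show that the rate $k^{-1/2}$ is not peculiar to (E1), and that changing the linesearch cannot remove it. Consider any iteration

$$x^{k+1}=P_k(w^k),\qquad w^k=x^k-s_kg^k,\qquad s_k=\gamma_kd_k/\|g^k\|^2,\qquad P_k\in\mathcal F(K),\tag{5.1}$$

in which, for some $z^k\in K$ and some $\zeta^k\in[z^k,x^k]$,

$$g^k=\nabla_2f(z^k,\zeta^k),\qquad0<d_k\le f(z^k,\zeta^k)+\langle g^k,x^k-\zeta^k\rangle.\tag{5.2}$$

The trial point $z^k$ may lie anywhere in $K$. Algorithm 2 has this form with $\zeta^k=z^k$, and Algorithm 2a with $\zeta^k=x^k$. This is so for every $\rho$ and every regularizing function allowed in [9]. For a dual solution $x^*$, convexity gives $d_k\le\langle g^k,x^k-x^*\rangle$, so (2.2) still holds.

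Let $K$ be a polyhedron, and let $E$ be the lineality space of its tangent cone at $x^*$. Thus $E\ne\{0\}$ exactly when $x^*$ is not a vertex. Write $x^k-x^*=t^k+v^k$ with $t^k\in E$ and $v^k\perp E$.

**Theorem 5.1** *Let $K$ be a polyhedron, let $f$ be strongly monotone and satisfy (A1), and let $x^*$ solve (PEP). Put $g^*=\nabla_2f(x^*,x^*)$. Suppose that $x^*$ is not a vertex, that $g^*\ne0$, and that $-g^*$ lies in the relative interior of the normal cone $N_K(x^*)$.*

*Then for each $\eta\in(0,1]$ there are $\varepsilon_0,C_0>0$ with the following property. Every iteration (5.1)–(5.2) with $0<\gamma_k\le2-\eta$, started at $x^0\in K$ with $0<\|t^0\|\le\varepsilon_0$ and $\|v^0\|\le\|t^0\|^2$, satisfies*

$$\|x^k-x^*\|\ge\big(\|t^0\|^{-2}+C_0k\big)^{-1/2}\quad\forall k.$$

*Proof* By monotonicity, $x^*$ is a dual solution. The normal cone spans $E^\perp$, so $g^*\perp E$. Each $v^k$ lies in the tangent cone, so the relative interior condition gives $\langle g^*,v^k\rangle\ge c_0\|v^k\|$ for some $c_0>0$ depending only on the problem. Choose $a_0>0$ such that $x^*+t\in K$ whenever $t\in E$ and $\|t\|\le2a_0$.

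Write $T=\|t^k\|$, $V=\|v^k\|$ and $H=\langle g^*,v^k\rangle$. Let $T_+$ and $V_+$ be the corresponding norms at step $k+1$, and omit the other indices. We prove by induction that

$$T>0,\qquad V\le\beta T^2.\tag{5.3}$$

The constant $\beta\ge1$ is fixed below, and $\varepsilon_0\le1$ is chosen afterwards. By (2.2), $T\le\|x^k-x^*\|\le2\varepsilon_0$. So we may assume that $\beta T\le1$ and $4\varepsilon_0\le a_0$.

Assume (5.3) at step $k$. Then $V\le T$ and $R:=\|x-x^*\|\le2T$. Put $Z=\|z-x^*\|$. Convexity, strong monotonicity and (A1) give

$$0<d\le f(z,x)\le f(z,x^*)+\langle\nabla_2f(z,x),x-x^*\rangle\le-\tau Z^2+H+L(Z+R)R.$$

Since $H\le\|g^*\|\beta T^2$, this bounds $Z$ by a constant multiple of $\sqrt\beta\,T$. Also $\|g-g^*\|\le L(2Z+R)$. Hence there is $C_1\ge1$, depending only on the problem, such that with $\Lambda=C_1\sqrt\beta$,

$$\|g-g^*\|\le\Lambda T,\qquad d\le H+\Lambda T^2,\qquad\langle g,v\rangle\ge H-\Lambda T^2.$$

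For small $\varepsilon_0$ we have $\|g\|\ge\|g^*\|/2$. Thus $s\le C_2(V+\beta T^2)$, where $C_2$ also depends only on the problem. Set

$$c=\min\{1,\ \eta c_0,\ 1/C_2\},\qquad\beta=(8C_1/c)^2,$$

so that $c\beta=8\Lambda$.

Write $w-x^*=t'+v'$ with $t'\in E$ and $v'\perp E$. Since $g^*\perp E$, we have $\|t'-t^k\|\le s\Lambda T$. Moreover,

$$\|v'\|^2\le V^2-2s\langle g,v\rangle+s\gamma d\le V^2-s(cV-4\Lambda T^2).$$

Let $\xi=\|t^{k+1}-t'\|$. By (2.2), $\|t'\|\le a_0$. Apply (1.1) with $u=x^*+t'-a_0(t^{k+1}-t')/\xi$, or with $u=x^*+t'$ if $\xi=0$. This gives

$$V_+^2+2a_0\xi\le\|v'\|^2\le V^2-s(cV-4\Lambda T^2).\tag{5.4}$$

We have $T_+\ge T-s\Lambda T-\xi$. Convexity of the fourth power therefore yields
$$T_+^4\ge T^4-4s\Lambda T^4-4T^3\xi.$$
Also, since $cs\le\beta T^2+V$,
$$\beta^2T^4-V^2\ge cs(\beta T^2-V).$$
Combining these two inequalities with (5.4), we obtain

$$\beta^2T_+^4-V_+^2\ge sT^2\big(c\beta-4\Lambda-4\Lambda\beta^2T^2\big)+\xi\big(2a_0-4\beta^2T^3\big)\ge0.$$

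Finally, $s=O(T^2)$, and (5.4) gives $\xi=O(T^4)$. Thus $T_+\ge T-C_3T^3$ for a constant $C_3$ independent of $k$ and $\varepsilon_0$. Decrease $\varepsilon_0$ so that $C_3T^2\le1/4$. Then $T_+>0$, which completes the induction, and
$$T_+^{-2}\le T^{-2}+4C_3.$$
The theorem follows with $C_0=4C_3$. ■

*Remark 5.1* The admissible starting points include all points of the optimal face near $x^*$, other than $x^*$ itself. In the numerical tests of [9] the solution lies in the interior of $K$. Then $g^*=0$, which explains why those tests do not exhibit this slowdown.

## 6. Examples and mixed variational inequalities

Two examples show that Theorem 4.2(a) fails without an interior point or without smoothness. In both, $\omega=2\varepsilon\le1/4$ and the component $t^k$ obeys (3.1) with $A=\omega J$. Hence (3.7) is still necessary for $r(x^N)\le\varepsilon$.

**Example 6.1** In (E2), replace $K$ by $\mathbb R^2\times\{(0,0)\}$. Assumptions (A1)–(A3) remain valid, but (A4) fails. Now $v^k=0$ for all $k$, so $d_k\le\omega^2$ and $s_k\le2\omega^2$. By (3.7), every run needs $N\ge\varepsilon^{-4}/64$ iterations.

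**Example 6.2** On $K=\mathbb R^2\times\mathbb R$, consider the mixed variational inequality given by

$$f\big((t,b),(t',b')\big)=\langle\omega Jt,t'-t\rangle+\varphi(b')-\varphi(b),\qquad\varphi(b)=\max\{|b|,\ 2|b|-\omega^2\}.$$

This bifunction is monotone and has the dual solution $0$. It satisfies the Lipschitz-type condition of [9] with $c_1=c_2=\omega/2$, but it does not satisfy (A1).

Run Algorithm 2a from $x^0=(1,0,0)$ with subgradients in place of gradients, as in [9]. Use the right derivative $\varphi'$ as the subgradient of $\varphi$. Inequality (2.2) still holds, and $P_k$ is necessarily the identity. We have

$$\|g^k\|\ge|\varphi'(b^k)|\ge1,\qquad d_k\le\omega^2+\varphi(b^k),$$

and, for every $\gamma_k\in(0,2)$,

$$(b^{k+1})^2\le(b^k)^2-2s_k\big(b^k\varphi'(b^k)-d_k\big).$$

If $|b^k|>\omega^2$, then $b^k\varphi'(b^k)=\varphi(b^k)+\omega^2\ge d_k$, so $|b^{k+1}|\le|b^k|$. If $|b^k|\le\omega^2$, then $|b^{k+1}|\le|b^k|+2d_k\le5\omega^2$. Therefore $|b^k|\le5\omega^2$ and $s_k\le20\omega^2$ for all $k$. By (3.7), every choice of the relaxation factors needs $N\ge\varepsilon^{-4}/640$ iterations.
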